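# A Short Proof of the Regret Bound for Distributionally Robust Bayesian Quadrature Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Bayesian quadrature optimization (DRBQO) uses posterior sampling to maximize the worst-case expectation of a black-box function. Nguyen et al. [2020] bound its Bayesian regret by a long argument, most of which deals with the randomness of the worst-case distribution. We give a three-step proof that avoids this randomness by comparing with the worst-case distribution of the posterior mean. The proof needs no confidence bounds or tail estimates. It gives the stronger bound $2\sqrt{T\gamma_T\log|\mathcal X|/\log(1+\sigma^{-2})}$ for every compact uncertainty set. The original statement has $1+\sigma^{-2}$ in place of $\log(1+\sigma^{-2})$ and is false as printed. We prove it with the logarithm restored, and show that no larger denominator is valid.

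## 1 Introduction

The quality of a decision often depends on a context whose distribution is known only through a few samples. A cautious decision maker then fixes a set $\mathcal P$ of plausible distributions and solves

$$\max_{x\in\mathcal X}\ \min_{P\in\mathcal P}\ \mathbb E_{P(w)}[f(x,w)]. \tag{1}$$

For an expensive black-box $f$ with a Gaussian process (GP) prior, Nguyen et al. [2020] proposed DRBQO, which solves (1) for one posterior sample in each round. Their main result (their Theorem 2) is a sublinear bound on its Bayesian regret.

The obstacle in the analysis is that the minimizing distribution depends on the sample, so the objective in (1) is not Gaussian. However, a minimum is bounded above by its value at any fixed distribution. We take the distribution that is worst for the posterior mean, which is known before the sample is drawn. The regret of a round is then controlled by just $|\mathcal X|$ centered Gaussians, and one application of Jensen's inequality handles them.

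This paper contributes:

- A short, self-contained proof of a regret bound that does not depend on the size or radius of $\mathcal P$ (Theorem 1).
- A derivation of the theorem of Nguyen et al. with a missing logarithm restored (Corollary 1), and a counterexample showing that this correction is forced (Proposition 1).
- The same bound for the larger $\rho$-regret, using one standard concentration inequality (Theorem 2). The other results do not rely on this extension.

## 2 Related Work

Our argument belongs to the Bayesian analysis of posterior sampling. Russo and Van Roy [2014] use the fact that the sample and the true function have the same posterior law, and bound the regret through upper confidence bounds. The closest earlier proof is that of Takeno et al. [2024] for non-robust GP Thompson sampling. They express the regret as the gap between the sample and the posterior mean at the chosen point. They then normalize this gap, bound its second moment through a tail estimate, and apply Cauchy–Schwarz to obtain $O(\sqrt{T\gamma_T\log|\mathcal X|})$. We start from the same identity but need none of the later steps. Like both papers, we finish with the variance-sum inequality of Srinivas et al. [2010].

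Our argument also draws on work on max–min objectives. The original analysis of DRBQO, also presented by Nguyen-Tang [2022], extends that of Russo and Van Roy. Kirschner et al. [2020] and Inatsu [2025] study confidence-bound algorithms for robust objectives. Tay et al. [2024] analyze Thompson sampling for a wider family of objectives; as Inatsu [2025] reports, that analysis also passes through confidence bounds of growing width. For matrix games, O'Donoghue et al. [2021] analyze a different algorithm, K-learning, by moving the adversary's minimum outside the posterior expectation and applying the classical log-sum-exp maximal inequality. O'Donoghue and Lattimore [2021] treat Thompson sampling for bandits through cumulant generating functions. Our Step 2 is this exponential-moment device, and our Step 1 is close in spirit to that exchange of minimum and expectation. What we add is the use of a separate posterior-mean adversary for each decision, which makes these tools sufficient for DRBQO and removes $\mathcal P$ from the bound.

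## 3 Problem Setup

**Model.** Let $\mathcal X$ be a finite decision set and $S_n$ a set of $n$ contexts. Let $f\sim\mathrm{GP}(\mu_0,k)$ on $\mathcal X\times S_n$, with $k(z,z)\le1$ for all $z$. In round $t$ the learner queries $z_t=(x_t,w_t)$ and observes $y_t=f(z_t)+\epsilon_t$. The noises $\epsilon_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other, of $f$, and of the learner's random seeds.

Let $H_t$ contain everything the learner has drawn or observed before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid H_t]$. Given $H_t$, the function $f$ is Gaussian with mean $\mu_{t-1}$ and covariance $C_{t-1}$, where $C_0=k$ and

$$C_t(z,z')=k(z,z')-k_t(z)^\top(K_t+\sigma^2I)^{-1}k_t(z'). \tag{2}$$

Here $k_t(z)=[k(z_i,z)]_{i\le t}$ and $K_t=[k(z_i,z_j)]_{i,j\le t}$.

Nguyen et al. also assume a bound $\|f\|_k\le B$ on the reproducing kernel Hilbert space norm. This forces $|f|\le B$, so it cannot hold almost surely under a nondegenerate Gaussian prior. We keep the Gaussian prior, on which their proof relies, and assume no norm bound. Wherever $B$ appears below, it is an arbitrary nonnegative number.

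**Optimization goal.** Let $\mathcal P$ be any nonempty compact set of probability vectors on $S_n$. The original theorem takes $\mathcal P$ to be a finite subset of the $\chi^2$ ball of radius $\rho$ around the empirical distribution. For a function $h$ on $\mathcal X\times S_n$, put

$$g(h,x,P)=\sum_{w\in S_n}P(w)\,h(x,w),\qquad v(h,x)=\min_{P\in\mathcal P}g(h,x,P).$$

Problem (1) asks for a maximizer of $v(f,\cdot)$.

## 4 Algorithmic Approach

We analyze DRBQO without modification. All ties are broken by fixed measurable rules.

> **Algorithm 1** (DRBQO; Nguyen et al. [2020]). For $t=1,\dots,T$:
>
> 1. Draw $\tilde f_t\sim\mathrm{GP}(\mu_{t-1},C_{t-1})$.
> 2. Take $x_t\in\arg\max_{x\in\mathcal X}v(\tilde f_t,x)$ and $P_t\in\arg\min_{P\in\mathcal P}g(\tilde f_t,x_t,P)$.
> 3. Take $w_t\in\arg\max_{w\in S_n}C_{t-1}(x_t,w;x_t,w)$.
> 4. Observe $y_t$ and update the posterior.

By line 1, $f$ and $\tilde f_t$ are independent and identically distributed given $H_t$. By line 3, the largest posterior variance at $x$,

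$$s_t^2(x):=\max_{w\in S_n}C_{t-1}(x,w;x,w)\in[0,1],$$

satisfies $s_t^2(x_t)=C_{t-1}(z_t,z_t)$.

## 5 Theoretical Analysis

**Definition 1** (Bayesian regret).

$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E[\Delta_t],\qquad \Delta_t=\max_{x\in\mathcal X}v(f,x)-g(f,x_t,P_t).$$

This is the regret of Nguyen et al. They write $g(f,x^*,P^*)$ for the first term and $P_t(\cdot\mid x_t)$ for our $P_t$.

**Definition 2** (Maximum information gain).

$$\gamma_T=\max_{z_1,\dots,z_T\in\mathcal X\times S_n}\tfrac12\log\det(I+\sigma^{-2}K_T).$$

As usual, repeated points are allowed. Maximizing over a larger domain can only increase $\gamma_T$, so our upper bounds also hold under that convention. Throughout, let

$$L=\log(1+\sigma^{-2}).$$

**Theorem 1.** *For every nonempty compact $\mathcal P$ and every $T\ge1$, DRBQO satisfies*

$$\mathrm{BayesRegret}(T)\le2\sqrt{\frac{T\gamma_T\log|\mathcal X|}{L}}.$$

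The bound is sublinear whenever $\gamma_T=o(T)$. It covers the entire $\chi^2$ ball without discretization.

*Proof.* **Step 1: fix the adversary at the posterior mean.** Fix $t$. For each $x\in\mathcal X$, let

$$Q_x\in\arg\min_{P\in\mathcal P}g(\mu_{t-1},x,P),\qquad Z_x=g(\tilde f_t-\mu_{t-1},x,Q_x).$$

Given $H_t$, the sample $\tilde f_t$ has the law of $f$, and $(x_t,P_t)$ is independent of $f$. Hence

$$\begin{aligned}
\mathbb E_t[\Delta_t]&=\mathbb E_t\big[v(\tilde f_t,x_t)-g(\mu_{t-1},x_t,P_t)\big]\\
&\le\mathbb E_t\big[g(\tilde f_t,x_t,Q_{x_t})-g(\mu_{t-1},x_t,Q_{x_t})\big]=\mathbb E_t[Z_{x_t}].
\end{aligned}\tag{3}$$

The inequality uses the definition of $v$ for the first term and that of $Q_{x_t}$ for the second.

**Step 2: apply Jensen's inequality.** Given $H_t$, the weights $Q_x$ are constants. So $Z_x$ is a centered Gaussian, and its variance is at most $s_t^2(x)$ by convexity of the square. Thus $\mathbb E_t[e^{\lambda Z_x}]\le e^{\lambda^2s_t^2(x)/2}$ for every $\lambda>0$. Applying Jensen's inequality and bounding one positive term by the sum gives

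$$\mathbb E_t\Big[\lambda Z_{x_t}-\tfrac{\lambda^2}{2}s_t^2(x_t)\Big]\le\log\sum_{x\in\mathcal X}\mathbb E_t\Big[e^{\lambda Z_x-\lambda^2s_t^2(x)/2}\Big]\le\log|\mathcal X|. \tag{4}$$

**Step 3: sum the variances**, as in Srinivas et al. [2010]. By (2) and the Schur complement formula,

$$\det(I+\sigma^{-2}K_t)=\big(1+\sigma^{-2}s_t^2(x_t)\big)\det(I+\sigma^{-2}K_{t-1}),$$

where the empty determinant is $1$. Concavity gives $Lu\le\log(1+\sigma^{-2}u)$ for $u\in[0,1]$. Therefore, on every run,

$$L\sum_{t=1}^Ts_t^2(x_t)\le\log\det(I+\sigma^{-2}K_T)\le2\gamma_T. \tag{5}$$

Combining (3), (4) and (5),

$$\mathrm{BayesRegret}(T)\le\frac{T\log|\mathcal X|}{\lambda}+\frac\lambda2\,\mathbb E\sum_{t=1}^Ts_t^2(x_t)\le\frac{T\log|\mathcal X|}{\lambda}+\frac{\lambda\gamma_T}{L}.$$

Taking the infimum over $\lambda>0$ proves the theorem. ∎

**The original bound.** Suppose $\mathcal P$ is finite. Put $M=|\mathcal X||\mathcal P|$ and $\ell_T=\log\frac{(1+T^2)M}{\sqrt{2\pi}}$. For $c>0$, define

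$$\mathcal B_T(c)=1+\frac{(\sqrt{2\ell_T}+B)\sqrt{2\pi}}{M}+\frac{2\gamma_T\sqrt{(1+2\rho)n}}{c}+2\sqrt{\frac{T\gamma_T\ell_T}{c}}.$$

We exclude $T=M=1$, where the regret is zero and this expression is undefined. In all other cases $\ell_T>0$.

As printed, Theorem 2 of Nguyen et al. asserts that $\mathrm{BayesRegret}(T)\le\mathcal B_T(1+\sigma^{-2})$. Both denominators come from the last display in the proof of their Lemma 5, which quotes (5) with $1+\sigma^{-2}$ in place of $L$. With (5) quoted correctly, their theorem is the following statement.

**Corollary 1.** *For finite $\mathcal P$ and all $B,\rho\ge0$, we have $\mathrm{BayesRegret}(T)\le\mathcal B_T(L)$.*

*Proof.* If $T\ge2$, then $\log|\mathcal X|\le\ell_T$, so the bound of Theorem 1 is at most the last term of $\mathcal B_T(L)$. If $T=1$, then $\log|\mathcal X|\le1+\ell_1$, so that bound is at most

$$2\sqrt{\gamma_1/L}+2\sqrt{\gamma_1\ell_1/L}\le1+\gamma_1/L+2\sqrt{\gamma_1\ell_1/L}\le\mathcal B_1(L).\qquad∎$$

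Theorem 1 also gives the inequality exactly as printed whenever $\ell_T\ge(1+\sigma^{-2})L^{-1}\log|\mathcal X|$, and hence for all sufficiently large $T$. The next result shows that Corollary 1 has the largest denominator that is valid for all $T$.

**Proposition 1.** *For every $\sigma>0$ and every $c>L$, including $c=1+\sigma^{-2}$, there is an instance with $\mathrm{BayesRegret}(1)>\mathcal B_1(c)$. Moreover, the constant $2$ in Theorem 1 cannot be reduced.*

The proof is in Appendix A, which also shows that enforcing $\|f\|_k\le B$ does not rescue the printed bound.

**The $\rho$-regret.** Definition 1 evaluates $x_t$ against the distribution that is worst for the sample. The experiments of Nguyen et al. use the distribution that is worst for $f$ itself, through the $\rho$-regret

$$r_\rho(x)=\max_{x'\in\mathcal X}v(f,x')-v(f,x).$$

Although $r_\rho(x_t)\ge\Delta_t$, the same bound holds.

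**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\sum_{t=1}^T\mathbb E[r_\rho(x_t)]\le2\sqrt{\frac{T\gamma_T\log|\mathcal X|}{L}}.$$

The proof, in Appendix B, repeats the three steps with a different choice of $Z_x$.

## 6 Discussion

We have proved the regret bound for DRBQO by fixing the adversary at the posterior mean. The table compares this proof with the original one. It also lists the shortest alternative we know from the literature, which is to adapt the argument of Takeno et al. [2024] to the $M$ pairs $(x,P)$. All three use the posterior sampling identity and inequality (5).

| Argument | Further ingredients | Order of the logarithmic factor |
|---|---|---|
| Nguyen et al. | Confidence schedule, tail and union bounds, three-way split of the range of $f$, truncated Gaussian means, $\chi^2$ constraint, Cauchy–Schwarz | $\log(TM)$ |
| Takeno et al., adapted | Normalization, tail and union bounds, second-moment lemma, Cauchy–Schwarz and Jensen | $\log M$ |
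| Theorem 1 | Comparison (3), Gaussian moment generating function and Jensen | $\log\lvert\mathcal X\rvert$ |

Like the original theorem, our results concern cumulative regret on a finite decision set. We do not treat continuous $\mathcal X$ or the point reported after the last round.

## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Y. Inatsu. Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172, 2025.

J. Kirschner, I. Bogunovic, S. Jegelka, and A. Krause. Distributionally robust Bayesian optimization. In *AISTATS*, 2020. arXiv:2002.09038.

T. T. Nguyen, S. Gupta, H. Ha, S. Rana, and S. Venkatesh. Distributionally robust Bayesian quadrature optimization. In *AISTATS*, 2020. Statements and numbering refer to arXiv:2001.06814.

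T. Nguyen-Tang. *On Practical Reinforcement Learning: Provable Robustness, Scalability, and Statistical Efficiency*. arXiv:2203.01758, 2022.

B. O'Donoghue and T. Lattimore. Variational Bayesian optimistic sampling. In *NeurIPS*, 2021. arXiv:2110.15688.

B. O'Donoghue, T. Lattimore, and I. Osband. Matrix games with bandit feedback. In *UAI*, 2021. arXiv:2006.05145.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

S. Takeno, Y. Inatsu, M. Karasuyama, and I. Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. In *ICML*, 2024. arXiv:2311.03760.

S. S. Tay, C. S. Foo, D. Urano, R. Leong, and B. K. H. Low. A unified framework for Bayesian optimization under contextual uncertainty. In *ICLR*, 2024.

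## Appendix A

This appendix proves Proposition 1.

Take $T=n=1$ and $\rho=0$, so that $\mathcal P$ is a singleton and the context can be dropped from the notation. Let $\mathcal X$ be the standard basis of $\mathbb R^N$, with $\mu_0=0$ and the linear kernel. The values $f(x)$ are then $N$ independent standard Gaussians, and $\gamma_1=L/2$. Since $x_1$ is independent of $f$,

$$\mathrm{BayesRegret}(1)=\mathbb E\max_xf(x)\ge(1-o(1))\sqrt{2\log N}\qquad(N\to\infty). \tag{6}$$

To check this classical estimate, fix $\varepsilon\in(0,1)$ and put $a=\sqrt{2(1-\varepsilon)\log N}$. Then

$$N\Pr(f(x)>a)\ge N(2\pi)^{-1/2}e^{-(a+1)^2/2}\to\infty.$$

By independence, the maximum exceeds $a$ with probability tending to one. Its negative part has mean at most $\mathbb E|f(x)|\le1$. Since $\varepsilon$ is arbitrary, (6) follows.

For this instance the bound of Theorem 1 equals $\sqrt{2\log N}$, so its constant is sharp. On the other hand, uniformly over $0\le B\le N$,

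$$\mathcal B_1(c)=\sqrt{L/c}\,\sqrt{2\log N}+O(1).$$

If $c>L$, this is smaller than the regret in (6) for large $N$. ∎

**Enforcing the norm bound.** Take $B=N$ and draw $f$ from the prior conditioned on $A=\{\|f\|_k\le N\}$. Here $\|f\|_k$ is the Euclidean norm of the vector of values. By symmetry and independence, $f(x_1)$ still has mean zero. Under the unconditioned prior,

$$\mathbb E\big[\mathbf 1_{A^c}\max_xf(x)\big]\le\mathbb E\|f\|_k^2/N=1.$$

For large $N$, the regret is therefore $\mathbb E[\max_xf(x)\mid A]\ge\mathbb E\max_xf(x)-1$, which still exceeds $\mathcal B_1(c)$.

## Appendix B

This appendix proves Theorem 2. It uses the Gaussian concentration inequality.

**Lemma 1** (Boucheron et al. [2013, Theorem 5.5]). *Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $F:\mathbb R^n\to\mathbb R$ be $s$-Lipschitz for the Euclidean norm. Then $\mathbb E\,e^{\lambda(F(\xi)-\mathbb EF(\xi))}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.*

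*Proof of Theorem 2.* Fix $t$, and set

$$m(x)=\mathbb E_t[v(f,x)],\qquad Z_x=v(\tilde f_t,x)-m(x).$$

Given $H_t$, the functions $f$ and $\tilde f_t$ are independent with the same law. Hence each $Z_x$ is conditionally centered, and

$$\mathbb E_t[r_\rho(x_t)]=\mathbb E_t\big[v(\tilde f_t,x_t)-m(x_t)\big]=\mathbb E_t[Z_{x_t}].$$

This identity replaces (3).

Fix $x$ and condition on $H_t$. The vector $(\tilde f_t(x,w))_{w\in S_n}$ has the law of $(\mu_{t-1}(x,w)+a_w^\top\xi)_{w\in S_n}$, where the $a_w$ are the rows of a square root of its covariance matrix. In particular, $\|a_w\|\le s_t(x)$. In this representation, $v(\tilde f_t,x)$ is a minimum of affine functions of $\xi$ whose gradients $\sum_wP(w)a_w$ have norm at most $s_t(x)$. It is therefore $s_t(x)$-Lipschitz, and Lemma 1 gives

$$\mathbb E_t[e^{\lambda Z_x}]\le e^{\lambda^2s_t^2(x)/2}.$$

Thus (4) holds for these $Z_x$. Summing over $t$, applying (5), and taking the infimum over $\lambda>0$ completes the proof. ∎
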